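\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Moment constrained optimal dividends: a short proof by counting level crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christensen and Lindensj\"o solved the optimal dividend problem under a bound $1/k$ on the
expected discounted number of payments, both with precommitment and, for $k\le 1$, as an
intrapersonal game. Short self-contained proofs of both theorems are given. A policy is
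represented by the expected discounted number of payments that take the surplus across each
level. The precommitment problem then yields to the Neyman--Pearson argument, and the theory of
dividends with fixed costs, on which the original proof rests, is not needed. The strong
equilibrium is obtained from the same It\^o computation and one scalar equation. The uncontrolled
surplus is a non-degenerate diffusion with Lipschitz coefficients, whose drift is $C^1$, is
positive at zero and has slope uniformly below the discount rate. This covers the original model.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $W$ be a Wiener process on a filtered probability space satisfying the usual conditions, and
let the surplus of a company evolve under $\mathbb{P}_x$, $x\ge0$, according to
\begin{equation}\label{eq:X}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_0=x,\qquad D_t=\sum_{n:\tau_n<t}\zeta_n .
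\end{equation}
The \emph{dividend policy} $S=(\tau_n,\zeta_n)_{n\ge1}$ consists of stopping times $\tau_n\ge0$,
which increase strictly while finite and tend to infinity, and of
$\mathcal F_{\tau_n}$-measurable payments $0<\zeta_n\le X_{\tau_n}$. Thus $X$ is left-continuous
and $X_{\tau_n+}=X_{\tau_n}-\zeta_n$. Given a discount rate $r>0$ and the ruin time
$\tau:=\inf\{t\ge0:X_t\le0\}$, put
\[
J(x;S):=\E_x\Big(\sum_{n:\tau_n\le\tau}e^{-r\tau_n}\zeta_n\Big),\qquad
R(x;S):=\E_x\Big(\sum_{n:\tau_n\le\tau}e^{-r\tau_n}\Big).
\]
Christensen and Lindensj\"o \cite{CL} proposed maximizing $J$ over the set $\mathcal A(x,k)$ of
policies that satisfy the moment constraint
\begin{equation}\tag{MC}\label{MC}
R(x;S)\le\frac1k,
\end{equation}
where $k>0$. The constraint involves the initial surplus, which makes the problem
time-inconsistent, and so \cite{CL} has two main theorems. The first \cite[Theorem 3.4]{CL} finds
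an optimal policy for a fixed initial surplus. The second \cite[Theorem 4.5]{CL} finds, for
$k\le1$, an equilibrium of the associated intrapersonal game, and this equilibrium is strong
\cite[Theorem 4.8]{CL}. Both solutions reduce the surplus to a level $a$ whenever it reaches a
level $b$.\footnote{Statement numbers, and all comments on \cite{CL}, refer to the arXiv version
of September 2019.}

The purpose of this paper is to give simpler proofs of these results, under
Assumption~\ref{ass} below, which is implied by the assumptions of \cite{CL}. The original proof
of the first theorem starts from Paulsen's solution \cite{P} of the dividend problem with a fixed
cost $c$ per payment. That solution has two regimes. The dependence of the barriers on $c$ is
studied in each regime with the implicit function theorem, the regimes are joined, and $c$ is
then tuned until \eqref{MC} binds. None of these steps is used here.

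Instead we let $N(y)$ be the expected discounted number of payments that take the surplus across
the level $y$. Then
\[
J=\int_0^\infty N(y)\,dy,\qquad 0\le N\le R,\qquad \int_0^\infty g_b'(y)N(y)\,dy\le g_b(x),
\]
for suitable excessive functions $g_b$. The last inequality is a budget, in which crossing the
level $y$ has the price $g_b'(y)$. All levels pay equally well, and \eqref{MC} lets each be used
at most $1/k$ times. It is therefore best to use the cheapest levels as often as allowed. These
levels form an interval $(a,b)$, and this interval is the optimal policy.

A single application of It\^o's formula gives the budget, the values of $J$ and $R$ for barrier
policies, and the strong equilibrium inequality. Beyond that we use only basic martingale theory,
the existence theorem for linear ODEs and one-variable calculus. Two small corrections to
\cite{CL}, one of them in the formula for the precommitment value, are recorded in
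Remark~\ref{rem:corr}.

Section~\ref{sec:lit} describes earlier work. Section~\ref{sec:model} contains the assumptions
and the budget inequality. The precommitment theorem is proved in Section~\ref{sec:pre} and the
equilibrium theorem in Section~\ref{sec:eq}. Section~\ref{sec:ex} gives an explicit example. The
auxiliary results are proved in Appendix~\ref{app}.

\subsection{Background and related literature}\label{sec:lit}

The problem, the equilibrium concept and the two theorems are due to \cite{CL}, and we know of no
other proof of them. The game-theoretic view of time-inconsistency originates with Strotz
\cite{St}, and strong equilibria with Huang and Zhou \cite{HZ}.

The unconstrained dividend problem for general diffusions is solved in \cite{SLG}. Fixed costs are
treated in \cite{JS} for a Wiener process with drift and in \cite{AV,P} for general diffusions.
The concave-convex shape of the function $g$ below, and the use of its linear continuation as an
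excessive function, belong to this literature; see \cite{SLG,P}, and
\cite[Proposition 2.5]{BHP} for the fact that $g'\to\infty$. We reprove what we need. The
expression of a fixed cost as an area, which we use only to match our formulation with that of
\cite{CL}, is also known; see e.g.\ \cite{BP}.

Replacing a policy by an occupation measure and testing that measure against a few functions is
the linear programming approach to impulse control; see \cite{HSZ} for diffusions and \cite{PZ}
for constrained deterministic systems. The density of impulses passing over a level appears in a
deterministic example in \cite{PZ}. Our comparison of $N$ with its optimal counterpart is the
argument of Neyman and Pearson \cite{NP}, also known as the bathtub principle
\cite[Theorem 1.14]{LL}. What we add is the observation that \eqref{MC} can be relaxed to the
pointwise bound $N\le1/k$ without loss, after which this argument applies directly.

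For the equilibrium, our check of the three defining conditions follows the lines of \cite{CL}.
The savings are that it needs no It\^o argument of its own, and that the auxiliary curve and
bisection scheme used there to find the barriers are replaced by the sign of one derivative.

\section{Model formulation and preliminaries}\label{sec:model}

The following is assumed throughout.

\begin{ass}\label{ass}\quad
\begin{enumerate}[label=(A.\arabic*)]
\item $\mu$ and $\sigma$ are Lipschitz continuous, and $\mu$ is continuously differentiable.
\item $\sigma^2>0$ on $[0,\infty)$.
\item $\sup_{x\ge0}\mu'(x)<r$.
\item $\mu(0)>0$.
\end{enumerate}
\end{ass}

This is \cite[Assumption 2.1]{CL} without the requirements that $\sigma$ be differentiable and
that $\mu'$ and $\sigma'$ be Lipschitz. Write $Af:=\mu f'+\frac12\sigma^2f''$, and let
$g\in C^2[0,\infty)$ be the \emph{canonical solution} of the linear problem
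\begin{equation}\label{eq:ode}
Ag=rg,\qquad g(0)=0,\qquad g'(0)>0 .
\end{equation}
It is unique up to a positive factor, which plays no role.

\begin{lem}\label{lem:g}
We have $g'>0$ on $[0,\infty)$ and $g'(x)\to\infty$ as $x\to\infty$. There is an
$x^*\in(0,\infty)$ such that $g''<0$ on $[0,x^*)$ and $g''>0$ on $(x^*,\infty)$.
\end{lem}

For $b>0$ let $g_b$ be $g$ continued along its tangent beyond $b$, that is,
\[
g_b(x):=g(x\wedge b)+g'(b)(x-b)^+ .
\]
For $b\ge x^*$ let $\ell(b)$ be the unique point of $[0,x^*]$ with
\[
g'(\ell(b))=\min\{g'(b),g'(0)\}.
\]
Since $g'$ has a continuous decreasing inverse on $[0,x^*]$, the function $\ell$ is continuous and
non-increasing, with $\ell(x^*)=x^*$ and $\ell(b)=0$ for all large $b$. For $b>x^*$,
Lemma~\ref{lem:g} gives $\ell(b)<x^*$ and
\begin{equation}\label{eq:sign}
g_b'(y)-g'(b)\quad
\begin{cases}
>0, & 0\le y<\ell(b),\\
<0, & \ell(b)<y<b,\\
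=0, & y\ge b .
\end{cases}
\end{equation}

\begin{defi}
Let $0\le a<b$. The \emph{barrier policy} $(a,b)$ pays $X_t-a$ whenever $X_t\ge b$, time $0$
included, and pays nothing otherwise. For this policy we write $J(x;a,b)$ and $R(x;a,b)$.
\end{defi}

These are the constant lump sum dividend barrier policies of \cite{CL}.

\begin{defi}
The \emph{crossing function} of a policy $S$ with initial surplus $x$ is
\[
N(y):=\E_x\Big(\sum_{n:\tau_n\le\tau}e^{-r\tau_n}\mathbf 1\{X_{\tau_n+}<y<X_{\tau_n}\}\Big),
\qquad y>0 .
\]
\end{defi}

Clearly $0\le N\le R(x;S)$. By Tonelli's theorem, every non-decreasing $f\in C^1[0,\infty)$
satisfies
\begin{equation}\label{eq:tonelli}
\E_x\Big(\sum_{n:\tau_n\le\tau}e^{-r\tau_n}\big(f(X_{\tau_n})-f(X_{\tau_n+})\big)\Big)
=\int_0^\infty f'N\,dy .
\end{equation}
In particular $J(x;S)=\int_0^\infty N\,dy$.

\begin{prop}[Budget]\label{prop:budget} Let $x\ge0$.
\begin{enumerate}[label=(\roman*)]
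\item If $b\ge x^*$, then $\int_0^\infty g_b'N\,dy\le g_b(x)$ for every policy.
\item For every barrier policy $(a,b)$ we have $\int_0^\infty g_b'N\,dy=g_b(x)$.
\item If $b\ge x^*$ and no dividends are paid, then
$\E_x\big(e^{-r\theta}g_b(X_\theta)\big)\le g_b(x)$ for every finite stopping time
$\theta\le\tau$.
\end{enumerate}
\end{prop}

Since $g_b'\ge g'(x^*)>0$, part (i) shows that $J$ is always finite.

\begin{cor}\label{cor:barrier}
For the barrier policy $(a,b)$ and $x\ge0$ we have $N=0$ on $(0,a)$ and $N=R(x;a,b)$ on $(a,b)$.
Moreover,
\begin{equation}\label{eq:JR}
R(x;a,b)=\frac{g(x\wedge b)}{g(b)-g(a)},\qquad J(x;a,b)=(b-a)R(x;a,b)+(x-b)^+ .
\end{equation}
\end{cor}

\section{Precommitment solution}\label{sec:pre}

For a fixed initial surplus $x_0>0$ the precommitment problem is
\begin{equation}\label{eq:V}
V(x_0):=\sup_{S\in\mathcal A(x_0,k)}J(x_0;S).
\end{equation}

\begin{thm}[Precommitment solution]\label{thm:pre}
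Under Assumption~\ref{ass}, let $k>0$ and $x_0>0$. The equation
\begin{equation}\label{eq:pre}
g(b)-g(\ell(b))=k\,g(x_0\wedge b)
\end{equation}
has a solution $b>x^*$. For every such solution, the barrier policy $(a,b)$ with $a=\ell(b)$ is
optimal in \eqref{eq:V}, and
\begin{equation}\label{eq:value}
V(x_0)=\frac{b-a}{k}+(x_0-b)^+ .
\end{equation}
\end{thm}

\begin{proof}
Both sides of \eqref{eq:pre} are continuous in $b\ge x^*$. At $b=x^*$ the left side is zero and
the right side is positive. As $b\to\infty$ the left side, which is at least $g(b)-g(x^*)$, tends
to infinity, while the right side stays bounded. Hence there is a solution $b>x^*$.

By Corollary~\ref{cor:barrier}, equation \eqref{eq:pre} says that $R(x_0;a,b)=1/k$. So $(a,b)$
belongs to $\mathcal A(x_0,k)$, its value is the right side of \eqref{eq:value}, and its crossing
function $\tilde N$ equals $0$ on $(0,a)$ and $1/k$ on $(a,b)$.

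Let $S\in\mathcal A(x_0,k)$ have crossing function $N$. Since $0\le N\le1/k$, the difference
$N-\tilde N$ is non-negative on $(0,a)$ and non-positive on $(a,b)$. By \eqref{eq:sign},
\[
\big(g_b'-g'(b)\big)\big(N-\tilde N\big)\ge0\quad\text{a.e.\ on }(0,\infty).
\]
Integrating and using Proposition~\ref{prop:budget}(i)--(ii), we obtain
\[
g'(b)\big(J(x_0;S)-J(x_0;a,b)\big)
\le\int_0^\infty g_b'N\,dy-\int_0^\infty g_b'\tilde N\,dy
\le g_b(x_0)-g_b(x_0)=0. \qedhere
\]
\end{proof}

This solves \eqref{eq:V}. In \cite{CL} the optimal policy is described through a fixed cost, and
we now check that the two descriptions agree. For $c>0$, the pair $(\underline x_c,\bar x_c)$ is
defined there as the solution $(a,b)$ of
\begin{equation}\label{eq:c1}
b-a-\frac{g(b)-g(a)}{g'(b)}=c,\qquad g'(a)=g'(b),\qquad 0<a<b,
\end{equation}
if there is one, and otherwise as $(0,b)$, where
\begin{equation}\label{eq:c2}
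b-\frac{g(b)}{g'(b)}=c .
\end{equation}
The policy of \cite[Theorem 3.4]{CL} is $(\underline x_c,\bar x_c)$, with $c$ chosen so that
$R(x_0;\underline x_c,\bar x_c)=1/k$.

\begin{prop}\label{prop:same}\quad
\begin{enumerate}[label=(\roman*)]
\item The function $C(b):=\int_0^b\big(1-g'(y)/g'(b)\big)^+dy$ is an increasing bijection from
$(x^*,\infty)$ onto $(0,\infty)$, and $(\underline x_c,\bar x_c)=(\ell(b),b)$ for $c=C(b)$. Hence
Theorem~\ref{thm:pre} and \cite[Theorem 3.4]{CL} describe the same policies.
\item The solution $b>x^*$ of \eqref{eq:pre} is unique if $k\ne1$. If $k=1$ and there are several
solutions, then each of them pays out all of $x_0$ at time $0$.
\end{enumerate}
\end{prop}

\begin{rem}\label{rem:corr}
If $x_0>b$, then \eqref{eq:pre} reads $g(a)=(1-k)g(b)$, and \eqref{eq:value} becomes
\[
V(x_0)=x_0-a+\frac{g(a)}{g(b)}\,\frac{b-a}{k}.
\]
Formula (3.14) of \cite{CL} has $g(x_0)$ in place of $g(b)$ here. This is a misprint: formulas
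(2.4), (2.5) and (3.12) of that paper also give the expression above. See Section~\ref{sec:ex}
for an instance. Furthermore, if $k=1$, then every $b\in(x^*,x_0]$ with $\ell(b)=0$ solves
\eqref{eq:pre}. So the uniqueness of $c$ stated in \cite[Lemma 3.3]{CL} fails for $k=1$ and large
$x_0$. By Proposition~\ref{prop:same}(ii) this does not affect the payments.
\end{rem}

\begin{rem}
Under Assumption~\ref{ass}, the fixed cost result of \cite{P} that is quoted in \cite{CL} is
itself a consequence of the budget. For $b>x^*$ and any policy,
\[
J(x;S)=\int_0^\infty\frac{g_b'}{g'(b)}N\,dy+\int_0^\infty\Big(1-\frac{g_b'}{g'(b)}\Big)N\,dy
\le\frac{g_b(x)}{g'(b)}+C(b)R(x;S),
\]
with equality for $(\ell(b),b)$. So this policy maximizes $J-C(b)R$ for every initial surplus.
\end{rem}

\section{Time-consistent solution}\label{sec:eq}

We first recall the notions introduced in \cite{CL}. A \emph{pure dividend strategy} is given by a
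relatively open set $\mathcal W\subseteq[0,\infty)$ and a measurable function $\zeta$ with
$y-\zeta(y)\in\{0\}\cup\mathcal W$ for $y\notin\mathcal W$. Until ruin, it pays $\zeta(X_t)$
whenever $X_t\notin\mathcal W$. The barrier policy $(a,b)$ is of this type, with
$\mathcal W=[0,b)$ and $\zeta(y)=y-a$. As in \cite{CL2}, let
$\theta_h:=\inf\{t\ge0:|X_t-X_0|\ge h\}$; it plays the role of $\tau_h$ in \cite{CL}. For the
uncontrolled process and $0<h<x$ we have $0<\E_x(\theta_h)<\infty$, by (A.2).

\begin{defi}[Equilibrium]
A pure dividend strategy $\hat S$ is an \emph{equilibrium} if, for every $x>0$,
\begin{align}
&R(x;\hat S)\le\frac1k,\tag{EqI}\label{EqI}\\
&\liminf_{h\searrow0}
\frac{J(x;\hat S)-\E_x\big(e^{-r\theta_h}J(X_{\theta_h};\hat S)\big)}{\E_x(\theta_h)}\ge0
\quad\text{for $X$ uncontrolled},\tag{EqII}\label{EqII}\\
&J(x;\hat S)\ge J(y;\hat S)+x-y
\quad\text{for all $y\in[0,x]$ with } R(y;\hat S)\le\frac1k-1.\tag{EqIII}\label{EqIII}
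\end{align}
It is \emph{strong} if, for every $x>0$, the numerator in \eqref{EqII} is non-negative for all
sufficiently small $h$.
\end{defi}

We have $R\ge1$ at any state where a payment is made, so for $k>1$ condition \eqref{EqI} excludes
all payments. Like \cite{CL}, we therefore take $k\le1$. The barriers are determined by
\begin{equation}\label{eq:sys}
g(b)-g(a)=(b-a)\,g'(b)=k\,g(b),\qquad 0\le a<b .
\end{equation}
By \eqref{eq:JR}, the first equality is the smooth fit condition $J'(b-;a,b)=1$. The second says
that $a=b-kg(b)/g'(b)$. These are the two conditions that define the strategy in
\cite[Theorem 4.5]{CL}.

\begin{lem}\label{lem:eq}
For $0<k\le1$ the system \eqref{eq:sys} has exactly one solution. It satisfies
$a<\ell(b)<x^*<b$.
\end{lem}

\begin{thm}[Time-consistent solution]\label{thm:eq}
Under Assumption~\ref{ass}, let $0<k\le1$ and let $(a,b)$ solve \eqref{eq:sys}. Then the barrier
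policy $(a,b)$ is a strong equilibrium, and
\[
J(x;a,b)=\frac{g_b(x)}{g'(b)}=
\begin{cases}
g(x)/g'(b), & 0\le x\le b,\\
x-a+g(a)/g'(b), & x>b .
\end{cases}
\]
\end{thm}

\begin{proof}
Inserting \eqref{eq:sys} in \eqref{eq:JR} gives the formula for $J$, and also
\[
R(x;a,b)=\frac{g(x\wedge b)}{k\,g(b)}\le\frac1k .
\]
This is \eqref{EqI}. For $h<x$ we have $\theta_h\le\tau$, so the numerator in \eqref{EqII} is
non-negative by Proposition~\ref{prop:budget}(iii). This gives \eqref{EqII} in its strong form.

Now suppose that $R(y;a,b)\le1/k-1$. Then $g(y\wedge b)\le(1-k)g(b)=g(a)$, so $y\le a<\ell(b)$.
Consider
\[
K(x):=J(x;a,b)-x,\qquad K'=\frac{g_b'-g'(b)}{g'(b)} .
\]
By \eqref{eq:sign}, $K$ increases on $[0,\ell(b)]$, decreases on $[\ell(b),b]$ and is constant
afterwards. By \eqref{eq:sys}, $K(b)=K(a)$. Hence $K(x)\ge K(y)$ for $y\le x\le\ell(b)$, and
$K(x)\ge K(b)=K(a)\ge K(y)$ for $x\ge\ell(b)$. This is \eqref{EqIII}.
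\end{proof}

\section{An example}\label{sec:ex}

Let $\mu=1$, $\sigma^2=2$ and $r=2$, so that
\[
g(x)=e^{-2x}(e^{3x}-1),\qquad g'(x)=e^{-2x}(e^{3x}+2),\qquad x^*=\tfrac13\log4 .
\]
Take $a=\frac13\log\frac32$ and $b=\frac13\log12=a+\log2$. Then $g'(a)=g'(b)=\frac72e^{-2a}$, so
$a=\ell(b)$. Also $g(a)/g(b)=\frac2{11}$. Thus $b$ solves \eqref{eq:pre} for $k=\frac9{11}$ and
every $x_0\ge b$, and Theorem~\ref{thm:pre} gives
\[
V(x_0)=x_0-a+\tfrac29\log2,\qquad x_0\ge b .
\]
The first payment, $x_0-a$, is made at once. It leaves $\frac1k-1=\frac29$ discounted payments,
each of size $\log2$. Their value does not depend on $x_0$, in agreement with
Remark~\ref{rem:corr}.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
We compare $g$ with a power. Choose $q\in(0,r)$ with $\mu'\le q$ on $[0,\infty)$, and put
$m:=\mu(0)/q>0$. For $x\ge0$ we then have $\mu(x)\le q(x+m)$, and $|\sigma(x)|\le L(x+m)$ for some
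constant $L$. If $p>1$ is close enough to $1$, the function $w(x):=(x+m)^p$ therefore satisfies
\[
Aw\le\big(pq+\tfrac12p(p-1)L^2\big)w\le rw .
\]
Let $\rho(x):=\exp\int_0^x2\mu/\sigma^2\,dy$, so that $(\rho f')'=2\rho\,Af/\sigma^2$ for
$f\in C^2$. The function $\Delta:=\rho\,(g'w-gw')=\rho w^2(g/w)'$ satisfies
\[
\Delta(0)>0,\qquad \Delta'=\frac{2\rho}{\sigma^2}\,(rw-Aw)\,g .
\]
On any interval $[0,z]$ on which $g\ge0$ we thus have $\Delta>0$, and $g/w$ is strictly increasing
there. So $g$, which is positive just to the right of $0$, cannot have a first positive zero.
Consequently $\Delta>0$ on $[0,\infty)$, that is, $g'>(g/w)\,w'\ge0$. Since $g/w$ is strictly
increasing and $w'\to\infty$, this also gives $g'\to\infty$.

Next let $\varphi:=\frac12\rho\sigma^2g''=\rho\,(rg-\mu g')$. Differentiating the last expression,
\[
\varphi'=\rho\mu g''+\rho\,(rg'-\mu'g'-\mu g'')=\rho\,(r-\mu')\,g'>0 .
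\]
Now $\varphi(0)=-\mu(0)g'(0)<0$, and $\varphi$ cannot stay non-positive because $g'\to\infty$.
Hence $\varphi$ has a single zero $x^*$, at which $g''$ changes sign from negative to positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $b>0$ and set $g_b''(b):=g''(b)$. Then $(A-r)g_b=0$ on $[0,b]$. If $b\ge x^*$ and $y>b$, then
(A.3) gives
\begin{equation}\label{eq:super}
\begin{split}
(A-r)g_b(y)&=\big(\mu(y)-r(y-b)\big)g'(b)-rg(b)\\
&\le\mu(b)g'(b)-rg(b)=-\tfrac12\sigma^2(b)g''(b)\le0 .
\end{split}
\end{equation}

It\^o's formula for continuous semimartingales holds for functions with a Lipschitz first
derivative, with any Borel version of the a.e.\ second derivative
\cite[Chapter VI, Theorem 1.5 and Corollary 1.6]{RY}. We apply it to $g_b$ between payments and
add the jumps. The surplus is non-negative up to and just after time $\tau$, so the process
\[
Z_t:=e^{-r(t\wedge\tau)}g_b\big(X_{(t\wedge\tau)+}\big)
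+\sum_{n:\tau_n\le t\wedge\tau}e^{-r\tau_n}\big(g_b(X_{\tau_n})-g_b(X_{\tau_n+})\big)
\]
is a sum of non-negative terms, and
\[
Z_t=M_t+\int_0^{t\wedge\tau}e^{-rs}(A-r)g_b(X_s)\,ds,\qquad
M_t:=g_b(x)+\int_0^{t\wedge\tau}e^{-rs}(\sigma g_b')(X_s)\,dW_s .
\]

If $b\ge x^*$, then $0\le Z\le M$ by \eqref{eq:super}. So $M$ is a non-negative local martingale,
hence a supermartingale, and $\E_x(Z_\theta)\le g_b(x)$ for every finite stopping time $\theta$.
Without dividends this is (iii). For a general policy take $\theta=t$, drop the first term of
$Z_t$ and let $t\to\infty$. Monotone convergence and \eqref{eq:tonelli} give (i).

Under a barrier policy $(a,b)$ we have $X_s\in[0,b]$ for $0<s\le\tau$. The $ds$-integral then
vanishes and the integrand of $M$ is bounded, so $\E_x(Z_t)=g_b(x)$. The first term of $Z_t$ is
zero on $\{\tau\le t\}$, where $X_{\tau+}=0$, and is at most $e^{-rt}g(b)$ otherwise. Letting
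$t\to\infty$ gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Write $R=R(x;a,b)$. Every payment crosses all levels in $(a,b)$ and none below $a$. Levels above
$b$ are crossed only by the payment at time $0$, when $x>b$. Hence
$N=R\,\mathbf 1_{(a,b)}+\mathbf 1_{(b,x\vee b)}$, except possibly at the point $b$.
Proposition~\ref{prop:budget}(ii) now reads
\[
R\,\big(g(b)-g(a)\big)+g'(b)(x-b)^+=g(x\wedge b)+g'(b)(x-b)^+ ,
\]
which is the formula for $R$. The formula for $J$ is $J=\int_0^\infty N\,dy$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:same}]
(i) The function $C$ is continuous on $[x^*,\infty)$ and $C(x^*)=0$. Since $g'(b)$ increases
strictly to infinity, so does $C(b)$. Given $c>0$, let $b$ be the unique root of $C(b)=c$. By
\eqref{eq:sign},
\[
c=C(b)=b-\ell(b)-\frac{g(b)-g(\ell(b))}{g'(b)} .
\]
The last two conditions in \eqref{eq:c1} say exactly that the upper level exceeds $x^*$ and that
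the lower level is its image under $\ell$ and is positive. So if $\ell(b)>0$, then $(\ell(b),b)$
is the only solution of \eqref{eq:c1}. If $\ell(b)=0$, then \eqref{eq:c1} has no solution and $b$
solves \eqref{eq:c2}. The left side of \eqref{eq:c2} vanishes at $0$ and has derivative
$gg''/(g')^2$. It is therefore negative on $(0,x^*]$ and strictly increasing afterwards, so
\eqref{eq:c2} has no other solution. Finally, $R(x_0;\ell(b),b)=1/k$ is equation \eqref{eq:pre}.

(ii) Write \eqref{eq:pre} as $\kappa(b)=k$, where
$\kappa(b):=\big(g(b)-g(\ell(b))\big)/g(x_0\wedge b)$. For $b\ge x_0$ this function is strictly
increasing. For $b\le x_0$ it equals $1-g(\ell(b))/g(b)$, which is strictly increasing while
$\ell(b)>0$ and equals $1$ afterwards. Several solutions can therefore occur only if $k=1$, and
then they all satisfy $b\le x_0$ and $\ell(b)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
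For $b>0$ the equation $g(b)-g(a)=kg(b)$ determines $a=a(b):=g^{-1}\big((1-k)g(b)\big)\in[0,b)$,
and $a'(b)=(1-k)g'(b)/g'(a)$. The remaining equation in \eqref{eq:sys} is $G(b)=0$, where
\[
G(b):=b-a(b)-k\,\frac{g(b)}{g'(b)}=\int_{a(b)}^b\Big(1-\frac{g'(y)}{g'(b)}\Big)dy .
\]
If $b\le x^*$, the integrand is negative and $G(b)<0$. If $b>x^*$ and $a(b)\ge\ell(b)$, it is
positive by \eqref{eq:sign} and $G(b)>0$. The latter case occurs for all large $b$, since then
$\ell(b)=0$. So $G$ has a zero, and every zero satisfies $b>x^*$ and $a(b)<\ell(b)$. At a zero we
thus have $g''(b)>0$ and $g'(a)>g'(b)$, whence
\[
G'(b)=(1-k)\Big(1-\frac{g'(b)}{g'(a)}\Big)+k\,\frac{g(b)g''(b)}{g'(b)^2}>0 .
\]
A $C^1$ function on an interval whose derivative is positive at every zero has at most one zero.
\end{proof}

\end{document}
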